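# Competing with the $k$-th Best Action under Feedback Graphs and Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

When switches are charged, one missing edge in an undirected feedback graph raises the minimax regret from $\sqrt T$ to $\tilde\Theta(T^{2/3})$ (Arora, Marinov and Mohri, 2019). We determine how far this lower bound extends when the benchmark is weakened to the $k$-th best of the $K$ actions. The regret is $\tilde\Theta(T^{2/3})$ if and only if $K-k$ is at least the *treedepth* of the graph. Otherwise it is $\tilde O(T^{4/7})$, and we prove a matching lower bound for the second best action on the four-vertex path. The regret is $\tilde\Theta(\sqrt T)$ when $K-k$ is positive and at most the *treewidth*, a threshold that is tight up to a constant factor on graphs of bounded degree. Between the two thresholds, infinitely many exponents occur.

## 1 Introduction

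In adversarial online learning, a player repeatedly chooses one of $K$ actions and suffers its loss. A *feedback graph* (Mannor and Shamir, 2011) specifies what the player sees: each action reveals its own loss and those of its neighbors. The complete graph gives full information, and the graph with only self-loops gives bandit feedback. On every such graph, the regret after $T$ rounds is of order $\sqrt T$.

A unit charge for changing actions separates these cases. The rate remains $\sqrt T$ with full information (Kalai and Vempala, 2005), but becomes $\tilde\Theta(T^{2/3})$ for bandits (Arora et al., 2012; Dekel et al., 2014). Arora, Marinov and Mohri (2019) showed that the exponent is $2/3$ for every non-complete undirected graph, and that side observations reduce the coefficient through the domination number. Cesa-Bianchi et al. (2026) proved that this dependence is tight and classified all directed graphs. Up to logarithms, the only rates are $\sqrt T$, $T^{2/3}$ and $T$.

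The lower bound for non-complete graphs uses two nonadjacent good actions and asks the player to find the better one. A firm choosing among many suppliers, however, may be content to match one of the best few. This suggests competing with the $k$-th best action, which is the quantile regret of Chaudhuri et al. (2009). How large can $k$ be before the $T^{2/3}$ lower bound fails, and what replaces it?

Let $b=K-k\ge1$, and let $\mathrm{td}(G)$ and $\mathrm{tw}(G)$ be the treedepth and treewidth of the graph $G$. We prove the following.

| Condition | Minimax regret against the $k$-th best action |
|---|---|
| $b\ge \mathrm{td}(G)$ | $\tilde\Theta(T^{2/3})$ |
| $\mathrm{tw}(G)<b<\mathrm{td}(G)$ | between $\Omega(\sqrt T)$ and $\tilde O(T^{4/7})$ |
| $b\le \mathrm{tw}(G)$ | $\tilde\Theta(\sqrt T)$ |

Our first contribution is this exact description of the $T^{2/3}$ regime. Since $\mathrm{td}(G)\le K-1$ precisely when $G$ is not complete, the case $k=1$ is Theorem 5.1 of Arora et al. (2019). On a star graph, their lower bound turns out to hold even against the third *worst* action.

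Our second contribution concerns the middle row. On the four-vertex path with $k=2$, the minimax regret is $\tilde\Theta(T^{4/7})$. On longer paths with $b=4$, the exponents are strictly larger than $1/2$ and converge to $1/2$. Thus no finite list of rates can describe this problem, although no exponent lies strictly between $4/7$ and $2/3$.

Section 2 fixes the notation. Section 3 presents the algorithms and Section 4 the lower bounds. Appendix A discusses related techniques, and Appendices B and C contain the proofs.

## 2 Problem Setup and Notation

The player knows $T$ and an undirected graph $G=(V,E)$ with $|V|=K$ and a self-loop at every vertex. We write $N(v)$ for the neighborhood of $v$, which includes $v$, and $N(A)=\bigcup_{v\in A}N(v)$. An oblivious adversary fixes losses $\ell_t\in[0,1]^V$. At round $t$, the player selects $a_t$ and observes $\ell_t$ on $N(a_t)$. Let $M$ be the number of switches, with the first action counted as one.

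Set $L(v)=\sum_t\ell_t(v)$, and let $L_{(k)}$ be the $k$-th smallest of these totals. For $1\le k<K$, the minimax regret is
$$\mathcal R_T(G,k)=\inf_{\mathcal A}\ \sup_{\ell_1,\dots,\ell_T}\ \mathbb E\Big[\sum_{t=1}^T\ell_t(a_t)+M\Big]-L_{(k)},$$
where $\mathcal A$ ranges over randomized algorithms. We always write $b=K-k$. Any $b+1$ actions include one with $L(v)\le L_{(k)}$, and any $k$ actions include one with $L(v)\ge L_{(k)}$. Mini-batched EXP3 gives $\mathcal R_T(G,k)=O(T^{2/3})$ (Arora et al., 2012).

Throughout, $G$ is fixed and $T$ is sufficiently large. Constants may depend on $G$, and tildes hide powers of $\log T$.

The following graph notions ignore self-loops. We identify a vertex set with the subgraph it induces, and write $P_K$ for the path on $K$ vertices.

- The *treedepth* of the graph with no vertices is $0$. For a disconnected graph it is the maximum over the components. For a connected graph it is $1+\min_v\mathrm{td}(G-v)$.
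- A *tree decomposition* assigns a bag $V_z\subseteq V$ to each node $z$ of a tree. Every edge lies in some bag, and the bags containing any given vertex form a nonempty subtree. The *treewidth* is the least possible value of $\max_z|V_z|-1$.
- A *bramble* is a family of nonempty connected vertex sets, any two of which have a connected union. Its *order* is the minimum size of a set meeting all its members.

One always has $\mathrm{tw}(G)<\mathrm{td}(G)\le K$ (see Nešetřil and Ossona de Mendez, 2012). We use the theorem of Seymour and Thomas (1993) that $\mathrm{tw}(G)\ge b$ if and only if $G$ has a bramble of order at least $b+1$.

## 3 Mini-batch Algorithms with Edge Probes

We divide time into mini-batches of length $\tau$, padding the last with zero losses. Let $h_s(v)$ be the total loss of $v$ in mini-batch $s$. Proofs for this section are in Appendix B.

An *edge probe* on $\{u,v\}$ lasts one mini-batch. It draws $\theta$ uniformly from $[-\tau,\tau]$. At each round it plays $u$ if the sum of $\ell_t(u)-\ell_t(v)$ over the earlier rounds of the mini-batch is below $\theta$, and plays $v$ otherwise.

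**Lemma 3.1.** *An edge probe observes $\delta=h_s(u)-h_s(v)$. Its expected loss plus its expected number of switches within the mini-batch is at most*
$$\frac{h_s(u)+h_s(v)}2-\frac{\delta^2}{4\tau}+1 .$$

A large $\delta$ increases the variance of our estimates, but it also lowers the cost of the probe. Following a principle of Cesa-Bianchi et al. (2026), we use this saving to pay for the variance.

### 3.1 Algorithm for Graphs of Large Treewidth

Suppose $b\le\mathrm{tw}(G)$, and fix a bramble of order at least $b+1$. The $b$ worst actions miss some member $C$. It therefore suffices to compete with the uniform distributions $\mu_C$ on the members.

Let $P$ be the convex hull of these distributions and $U$ the union of the members. Under any $p\in P$, two likely actions are joined by a path of likely actions, so they can be compared through edge probes. Let $\psi(p)=-\sum_{v\in U}\log p(v)$, with Bregman divergence $D_\psi$.

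> **Algorithm 1: Bramble algorithm**
>
> Set $p_1=\arg\min_P\psi$. For each mini-batch $s$:
>
> 1. Give each edge $uv$ within $U$ the weight $q_s(uv)=\min\{p_s(u),p_s(v)\}/K$. Take a maximum-weight spanning tree, rooted at a vertex $o_s$ maximizing $p_s$.
> 2. Make one random choice. Probe tree edge $e$ with probability $q_s(e)$, or play $v$ throughout with probability $p_s(v)-\frac12\sum_{e\ni v}q_s(e)$, where the sum is over tree edges.
> 3. If the edge from $v$ to its parent $v'$ was probed, set $\hat h_s(u)=(h_s(v)-h_s(v'))/q_s(vv')$ on the subtree of $v$. All other estimates are zero.
> 4. Set $p_{s+1}=\arg\min_{p\in P}\ \eta\langle p,\hat h_s\rangle+D_\psi(p,p_s)$.

**Theorem 3.2.** *If $b\le\mathrm{tw}(G)$, Algorithm 1 with $\tau=\lceil K^{-4}\sqrt{T/\log T}\rceil$ and $\eta=1/(4K^7\tau)$ has regret $O(K^4\sqrt{T\log T})$.*

### 3.2 Algorithm for Graphs of Large Treedepth

Without a suitable bramble, the player competes with a connected set of actions until one of them falls far behind. It then removes that action and continues in one of the remaining components.

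The following calculation explains the rate. With a budget of $R$ switches, single-round samples estimate all cumulative losses to accuracy $H=T/\sqrt R$. An action that trails by much more than $H$ cannot recover unnoticed, so it is safe to remove. The actions still in the set trail by at most about $H$, so the player can afford to probe them during a fraction $R/H$ of the time. This compares them to accuracy $\sqrt{TH/R}$, which equals $R$ when $R=T^{4/7}$.

This calculation treats the rounds of a probe as independent samples. To handle adversarial losses, we increase the probing rate in proportion to the savings from Lemma 3.1.

We describe the algorithm with $d\ge1$ nested levels of accuracy. The discussion above is the case $d=1$. Set
$$R=T^{\frac{2d+2}{4d+3}},\quad \rho=\frac T{R^2},\quad \tau=\lceil\rho^2R\rceil,\quad \lambda=\log T,\quad H_j=\lambda^{4j}\rho^{\,j-1}\frac T{\sqrt R}\quad(1\le j\le d+1).$$

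A *chain* is a sequence $V=A_0\supseteq A_1\supseteq\dots\supseteq A_m\neq\emptyset$, with $0\le m\le d$ and $A_1,\dots,A_m$ connected. We put $A_j=\emptyset$ for $j>m$. The *level* of $v$ is $j(v)=\max\{j:v\in A_j\}$.

Choose a root $o\in A_m$. If $m\ge1$, take a spanning tree of $A_m$ and extend it successively to $A_{m-1},\dots,A_1$. The parent $\pi(v)$ of a vertex $v$ then has level at least $j(v)$.

> **Algorithm 2: One run on a chain**
>
> Set $\eta_v=\lambda^3/(8H_{j(v)+1})$ and $\Gamma_0=0$. Let $p_1(v)=1/T$ for $v\ne o$, with the remaining mass on $o$. Draw a *resting action* from $p_1$. For each mini-batch $s=1,2,\dots$ of the run:
>
> 1. Select at most one vertex $v\ne o$. Its probability is $q_s(v)=(R+\Gamma_{s-1})/(\lambda H_{j(v)})$ if $j(v)\ge1$, and $q_s(v)=\rho$ if $j(v)=0$. By default, $\hat h_s=0$ and $\Gamma_s=\Gamma_{s-1}$.
> 2. If no vertex is selected, play the resting action.
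> 3. If $j(v)\ge1$, probe $\{v,\pi(v)\}$ and observe $\delta_s(v)=h_s(v)-h_s(\pi(v))$. Set $\hat h_s(u)=\delta_s(v)/q_s(v)$ on the subtree of $v$, and $\Gamma_s=\Gamma_{s-1}+\delta_s(v)^2/(4\tau)$.
> 4. If $j(v)=0$, play the resting action except at one uniformly random round $t$. There, play $v$ or $o$ by a fair coin, and set $\hat h_s(v)=2\tau\ell_t(v)/\rho$ or $-2\tau\ell_t(o)/\rho$, respectively.
> 5. Set $p_{s+1}(u)=p_s(u)\,(1-\eta_u\hat h_s(u))\,e^{\eta_u\nu_s}$, with $\nu_s$ chosen to normalize $p_{s+1}$. If a vertex was selected, redraw the resting action from $p_{s+1}$.
> 6. Let $\hat r_s(u)=\sum_{i\le s}\big(\langle p_i,\hat h_i\rangle-\hat h_i(u)\big)$. If some $x\in A_1$ has $\hat r_s(x)-\Gamma_s/2\le-H_{j(x)}$, stop and return $x$.

For $d=1$, start with $A_1$ equal to a component of $G$ of maximum treedepth. Whenever $x$ is returned, restart with a component of $A_1-x$ of maximum treedepth, or with $m=0$ if nothing remains.

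**Theorem 3.3.** *If $b<\mathrm{td}(G)$, this strategy has regret $\tilde O(T^{4/7})$.*

On long paths, the player has room to use more levels.

**Theorem 3.4.** *For all $b,d\ge1$ there is a $K_0$ such that every graph containing a path on $K_0$ vertices satisfies $\mathcal R_T(G,K-b)=\tilde O\big(T^{\frac{2d+2}{4d+3}}\big)$.*

## 4 Lower Bound

Our adversary works in phases. In each phase, it makes a separating set $X$ expensive and slightly raises the loss on one side of it. The multi-scale random walk of Dekel et al. (2014) hides this change, so the player accumulates regret against the actions on the other side.

The difficulty is that the regret must end up large against $k$ actions *simultaneously*. By dividing its time between the two sides, the player can cancel regret from earlier phases. We prevent this by preparing perturbations of different sizes for the two sides. Proofs for this section are in Appendix C.

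### 4.1 Lower Bound for Graphs of Small Treedepth

In a *hard* phase, the actions in $X$ have loss one. This hides a cumulative difference of order $T^{2/3}/\log T$, but the adversary can no longer count those actions among its $k$. It can give up $b$ actions in this way, and treedepth measures how many are needed to confine the player.

**Theorem 4.1.** *If $b\ge\mathrm{td}(G)$, then $\mathcal R_T(G,k)=\Omega(T^{2/3}/\log T)$.*

Theorems 3.3 and 4.1 together characterize the $T^{2/3}$ regime.

### 4.2 Lower Bound for the Path on Four Vertices

Consider the path $1-2-3-4$ with $k=2$. Its treedepth is $3$, so Theorem 3.3 applies.

The adversary begins with a *soft* phase, in which actions $2$ and $3$ fall behind by only about $T^{5/7}$. This creates regret about $T^{4/7}$ against an endpoint, say $1$. It then blocks action $3$ in a hard phase. If the player avoids action $4$, it also incurs regret against $4$. If it spends a constant fraction of the phase there, action $2$ recovers its entire deficit unnoticed.

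**Theorem 4.2.** *$\mathcal R_T(P_4,2)=\Omega(T^{4/7}/\log^{9/7}T)$. Consequently, $\mathcal R_T(P_4,2)=\tilde\Theta(T^{4/7})$.*

### 4.3 Lower Bound for Graphs of Small Treewidth

Soft phases can be repeated at increasing scales, each one erasing deficits left by the earlier ones. This lets the adversary move its separator along a tree decomposition.

**Theorem 4.3.** *For every $G$ and $k<K$, $\mathcal R_T(G,k)=\Omega(\sqrt T)$. If $G$ has a tree decomposition with $|N(V_z)|\le b$ for all $z$, then $\mathcal R_T(G,k)=\Omega(T^{1/2+c})$ for some $c=c(G)>0$.*

The second condition holds whenever $b\ge(\mathrm{tw}(G)+1)\max_v|N(v)|$. On graphs of bounded degree, the threshold in Theorem 3.2 is therefore tight up to a constant factor. On a path, the condition holds with $b=4$, taking the edges as bags. Combining this with Theorem 3.4 gives the following.

**Corollary 4.4.** *For $K\ge5$, let $e_K=\limsup_{T\to\infty}\log\mathcal R_T(P_K,K-4)/\log T$. Then $e_K>1/2$ for every $K$, and $e_K\to1/2$. In particular, the $e_K$ take infinitely many values.*

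## 5 Conclusion

The $T^{2/3}$ lower bound for non-complete graphs extends to the $k$-th best action exactly when $k\le K-\mathrm{td}(G)$. Beyond that point, the worst rate is $T^{4/7}$, and $\tilde O(\sqrt T)$ regret is attainable once $k\ge K-\mathrm{tw}(G)$. We have not determined the exponent for every pair $(G,k)$ between these thresholds, and we have not optimized the dependence on $K$.

## References

- N. Alon, N. Cesa-Bianchi, O. Dekel, T. Koren. Online learning with feedback graphs: Beyond bandits. COLT, 2015.
- R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: From regret to policy regret. ICML, 2012.
- R. Arora, T. V. Marinov, M. Mohri. Bandits with feedback graphs and switching costs. NeurIPS, 2019.
- S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh. Online auctions and multi-scale online learning. EC, 2017.
- N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco, T. Koren. The price of partial information with switching costs: A complete characterization for feedback graphs. arXiv:2606.03851, 2026.
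- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
- K. Chaudhuri, Y. Freund, D. Hsu. A parameter-free hedging algorithm. NIPS, 2009.
- O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.
- Z. Feng, P.-L. Loh. Online learning with graph-structured feedback against adaptive adversaries. arXiv:1804.00335, 2018.
- D. Foster, Z. Li, T. Lykouris, K. Sridharan, É. Tardos. Learning in games: Robustness of fast convergence. NIPS, 2016.
- C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- T. Lattimore, C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. COLT, 2019.
- S. Mannor, O. Shamir. From bandits to experts: On the value of side-observations. NIPS, 2011.
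- J. Nešetřil, P. Ossona de Mendez. *Sparsity*. Springer, 2012.
- V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. Annals of Statistics, 2016.
- A. Rangi, M. Franceschetti. Online learning with feedback graphs and switching costs. AISTATS, 2019.
- P. Seymour, R. Thomas. Graph searching and a min-max theorem for tree-width. JCTB, 1993.

## Appendix A. Related Work

Alon et al. (2015) classified feedback graphs without switching costs. With switching costs, the closest works are Arora et al. (2019) and Cesa-Bianchi et al. (2026); see also Feng and Loh (2018) and Rangi and Franceschetti (2019). All of these compete with the best action. The exponent $4/7$ also appears in stochastic bandits restricted to three batches (Perchet et al., 2016), where it comes from that restriction.

Several of our tools have earlier sources. The edge probe is Follow-the-Perturbed-Leader on two actions (Kalai and Vempala, 2005). Offsetting estimation variance by reacting to losses within a mini-batch is due to Cesa-Bianchi et al. (2026), and Gan (2026) uses a related device.

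Estimating differences along a tree of sufficiently likely actions comes from partial monitoring (Lattimore and Szepesvári, 2019). For log-barrier mirror descent, see Foster et al. (2016). The update in Algorithm 2 combines Prod (Cesa-Bianchi et al., 2007) with the multi-scale normalization of Bubeck et al. (2017).

Our information bound follows Dekel et al. (2014). As in Arora et al. (2019), we charge the player for actions that reveal both sides of a separator. As in Cesa-Bianchi et al. (2026), we add independent noise so that one such observation does not reveal the gap.

## Appendix B. Proofs from Section 3

### B.1 Proof of Lemma 3.1

Both endpoints observe both losses. Index the rounds of the mini-batch by $1,\dots,\tau$, and let $z_t=\ell_t(u)-\ell_t(v)$ and $Z_t=z_1+\dots+z_t$. Action $u$ is played at round $t$ with probability $\frac12-Z_{t-1}/(2\tau)$. The expected loss therefore exceeds $\frac12(h_s(u)+h_s(v))$ by
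$$-\frac1{2\tau}\sum_tZ_{t-1}z_t=-\frac{\delta^2-\sum_tz_t^2}{4\tau}\le-\frac{\delta^2}{4\tau}+\frac14 .$$
A switch after round $t$ has probability $|z_t|/(2\tau)$, and these probabilities sum to at most $1/2$. ∎

### B.2 Proof of Theorem 3.2

The probabilities in step 2 are nonnegative and sum to one. We first show that
$$q_s(e)\ge p_s(v)/K^3\quad\text{for every edge $e$ on the tree path from $v$ to $o_s$.}\tag{1}$$

Write $p_s=\sum_Cw_C\mu_C$ and let $X=\{u\in U:p_s(u)<p_s(v)/K^2\}$. The members meeting $X$ have total weight at most $Kp_s(X)<p_s(v)$. The members containing $v$ have total weight at least $p_s(v)$, as do those containing $o_s$. Hence there are members $C\ni v$ and $C'\ni o_s$ that avoid $X$. Their union is connected, so some path from $v$ to $o_s$ satisfies the bound in (1). The path in a maximum-weight spanning tree maximizes the minimum edge weight, which proves (1).

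By telescoping along this path, $\hat h_s(v)$ has conditional mean $h_s(v)-h_s(o_s)$. If $e$ is probed and has loss difference $\delta_s(e)$, then (1) gives $p_s(v)|\hat h_s(v)|\le K^3|\delta_s(e)|$. In particular, $z_v=\eta p_s(v)\hat h_s(v)$ satisfies $|z_v|\le1/2$.

For any $u\in P$ with positive coordinates on $U$, first-order optimality in step 4 gives
$$\eta\langle p_s-u,\hat h_s\rangle\le D_\psi(u,p_s)-D_\psi(u,p_{s+1})+\big[\eta\langle p_s-p_{s+1},\hat h_s\rangle-D_\psi(p_{s+1},p_s)\big].$$
Maximizing the bracket over all positive vectors $p_{s+1}$ bounds it by $\sum_v(z_v-\log(1+z_v))\le\sum_vz_v^2$. The conditional expectation of $\sum_vz_v^2/\eta$ is at most
$$\eta K^7\sum_eq_s(e)\delta_s(e)^2=\sum_eq_s(e)\frac{\delta_s(e)^2}{4\tau}.$$

By Lemma 3.1, allowing one switch at its start, mini-batch $s$ has conditional expected cost at most $\langle p_s,h_s\rangle+2$ *minus* this same quantity. The total expected cost is thus at most
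$$\langle u,L\rangle+D_\psi(u,p_1)/\eta+2\lceil T/\tau\rceil .$$

Choose a member $C$ avoiding the $b$ worst actions, and take $u=(1-1/T)\mu_C+p_1/T$. Then $\langle u,L\rangle\le L_{(k)}+1$. Since $p_1$ minimizes $\psi$ on $P$, we have $D_\psi(u,p_1)\le\psi(u)-\psi(p_1)\le K\log T$. The regret is at most $4K^8\tau\log T+2\lceil T/\tau\rceil+1$, as required. ∎

### B.3 Analysis of One Run

For large $T$, the parameters satisfy
$$T\ge H_1\ge\dots\ge H_{d+1}=\lambda^{4d+4}R,\qquad \tau\le2\rho^2R\le R,\qquad \lceil T/\tau\rceil\le2R/\rho\le H_d .$$

**Lemma B.1.** *Start Algorithm 2 at any mini-batch, and run it until it returns a vertex or the game ends. Let $L^\circ(v)$ be the loss of $v$ during the run. There is a random variable $F\le2T$ such that the expected cost of the run, including switches, is at most $\mathbb E[F]+O(R)$. Moreover, with probability $1-O(1/T)$:*

1. *$F-L^\circ(v)\le H_{j+1}/\lambda$ for all $j$ and all $v\in A_j$;*
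2. *if $x$ is returned, then $F-L^\circ(x)\le-H_{j(x)}/2$.*

*Proof.* Let $S$ be the last mini-batch of the run, and define
$$F=L^\circ(o)+\hat r_S(o)-\Gamma_S/2 .$$
Let $\mathcal F_s$ be generated by the selections and estimates through mini-batch $s$. Given $\mathcal F_{s-1}$, the resting action has law $p_s$, and $\hat h_s(v)$ has mean $h_s(v)-h_s(o)$. Write $z_s(v)=\eta_v\hat h_s(v)$.

The deterministic bounds in Steps 1–3 apply to every initial segment of the run. By induction, they also show that the algorithm is well defined.

**Step 1: second moments.** We claim that $|z_s(v)|\le1/2$ always, and that
$$\sum_sz_s(v)^2\le1/4\tag{2}$$
holds surely for $v\in A_1\cup\{o\}$, and with probability at least $1-1/T$ for each other $v$. For the root, $\hat h_s(o)=0$.

Suppose $j=j(v)\ge1$. All ancestors of $v$ have level at least $j$, and $\Gamma_s-\Gamma_{s-1}\le\tau/4\le R$. Therefore
$$\hat h_s(v)^2\le4\tau\lambda^2H_j^2\,\frac{\Gamma_s-\Gamma_{s-1}}{(R+\Gamma_{s-1})^2}\le8\tau\lambda^2H_j^2\Big(\frac1{R+\Gamma_{s-1}}-\frac1{R+\Gamma_s}\Big).$$
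The sum over $s$ is at most $16\lambda^2\rho^2H_j^2=1/(4\eta_v^2)$.

Suppose $j(v)=0$. Then $|\hat h_s(v)|\le4T/R$, so $|z_s(v)|\le1/(2\lambda\sqrt R)$. The number of selections of $v$ is dominated by a binomial variable of mean at most $2R$. By a Chernoff bound, it is at most $4R$ with probability at least $1-1/T$, which gives (2).

**Step 2: estimated regret.** Let $\Psi_s=\sum_vp_s(v)/\eta_v$. The update gives
$$p_s(v)(1-z_s(v))=p_{s+1}(v)e^{-\eta_v\nu_s}\ge p_{s+1}(v)(1-\eta_v\nu_s).$$
Dividing by $\eta_v$ and summing over $v$ yields $\langle p_s,\hat h_s\rangle\le\nu_s+\Psi_s-\Psi_{s+1}$. Since $\log(1-z)\ge-z-z^2$ for $|z|\le1/2$, we also have
$$0\ge\log p_{s+1}(v)\ge-\lambda-\sum_{i\le s}\big(z_i(v)+z_i(v)^2\big)+\eta_v\sum_{i\le s}\nu_i .$$
Finally, $\Psi_1\le1/\eta_o+K\le2/\eta_v$. Whenever (2) holds for $v$, these inequalities give
$$\hat r_s(v)+\Psi_{s+1}\le\frac{\lambda+3}{\eta_v}\le\frac{H_{j(v)+1}}{2\lambda}\qquad(0\le s\le S).\tag{3}$$
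Taking $v=o$ shows that $F\le2T$.

**Step 3: the stopping rule.** Suppose $m\ge1$ and mini-batch $s$ is started. Then $\hat r_{s-1}(v)>\Gamma_{s-1}/2-H_{j(v)}$ for all $v\in A_1$. With $v=o$, inequality (3) gives $\Gamma_{s-1}/2+\Psi_s\le2H_m$.

Hence $q_s(v)\le5/\lambda$ on $A_1\setminus\{o\}$. Since also $\rho\to0$, the selection probabilities sum to at most one for large $T$. Moreover, $|\langle p_s,\hat h_s\rangle|\le\Psi_s/2\le H_m$, and $|\hat h_s(v)|\le H_{j(v)}$ on $A_1$. It follows that
$$-3H_{j(v)}\le\hat r_s(v)\le H_{j(v)}\qquad(v\in A_1,\ 0\le s\le S).\tag{4}$$

**Step 4: expected cost.** Let $\mu_v$ be uniform on $\{v,\pi(v)\}$. Charge five units to each mini-batch with a selection. Two units pay for switches at its boundaries. The other three pay for the constant in Lemma 3.1, or for the special round and its two switches. The expected cost is then at most
$$1+\mathbb E\sum_{s\le S}\Big[\langle p_s,h_s\rangle+5\sum_{v\ne o}q_s(v)+\sum_{v\in A_1\setminus\{o\}}q_s(v)\Big(\langle\mu_v-p_s,h_s\rangle-\frac{\delta_s(v)^2}{4\tau}\Big)\Big].$$
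The event $\{s\le S\}$ and the vectors $p_s,q_s$ are $\mathcal F_{s-1}$-measurable. Inside the expectation, we may therefore replace $h_s$ by $h_s(o)\mathbf 1+\hat h_s$ in the inner products, and replace the sum of the quadratic terms by $-\Gamma_S$.

Fix $v\in A_1\setminus\{o\}$ and put $y_s=\langle\mu_v-p_s,\hat h_s\rangle$. Applying (4) to $v$ and $\pi(v)$ gives $\sum_{i=s}^Sy_i\le4H_{j(v)}$. The probabilities $q_s(v)$ are nondecreasing in $s$. With $q_0(v)=0$, summation by parts gives
$$\sum_{s\le S}q_s(v)y_s=\sum_{s\le S}\big(q_s(v)-q_{s-1}(v)\big)\sum_{i=s}^Sy_i\le\frac{4(R+\Gamma_S)}\lambda .$$
Also $\sum_sq_s(v)\le(R+\Gamma_S)/\lambda$, because $S\le H_d$. For a vertex of level zero, $\sum_sq_s(v)\le2R$. The expected cost is thus at most
$$\mathbb E\Big[L^\circ(o)+\hat r_S(o)-\Gamma_S+\frac{9K(R+\Gamma_S)}\lambda\Big]+10KR+1\le\mathbb E[F]+O(R),$$
once $\lambda\ge18K$.

**Step 5: accuracy.** We have the identity
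$$F-L^\circ(v)=\hat r_S(v)-\Gamma_S/2+\mathrm{err}(v),\qquad \mathrm{err}(v)=\sum_{s\le S}\big(\hat h_s(v)-h_s(v)+h_s(o)\big).$$
Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, the process
$$\exp\Big(\sum_{i\le s}\big[\pm(z_i(v)-\mathbb E[z_i(v)\mid\mathcal F_{i-1}])-z_i(v)^2\big]\Big)$$
is a supermartingale for either sign. Apply Markov's inequality at time $S$ and a union bound. With probability $1-O(1/T)$, every $v$ satisfies both (2) and
$$|\mathrm{err}(v)|\le(\lambda+1)/\eta_v\le H_{j(v)+1}/(2\lambda).$$
The first claim now follows from (3), and the second from the stopping rule. ∎

### B.4 Proofs of Theorems 3.3 and 3.4

Run Algorithm 2 repeatedly with fresh randomness. Suppose that each $A_j$ only shrinks between runs, and that a vertex returned at level $j$ is removed from $A_j$. There are then at most $J=dK+1$ runs.

Call a vertex *safe* if it belongs to the current $A_d$, or if it was previously returned at some level $j$ and still belongs to $A_{j-1}$.

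**Lemma B.2.** *If every run starts with at least $b+1$ safe vertices, the regret is $\tilde O(R)$.*

*Proof.* Let $F_{\rm tot}$ be the sum of the variables $F$ over all runs. Applying Lemma B.1 conditionally to each run bounds the expected cost by $\mathbb E[F_{\rm tot}]+O(R)$. With probability $1-O(1/T)$, its two claims hold in all runs.

On this event, consider a vertex $v$ that is safe at the start of the last run. If $v\in A_d$, it was in $A_d$ throughout, so $F_{\rm tot}-L(v)\le JH_{d+1}/\lambda$. Otherwise it was in $A_{j-1}$ throughout and was returned at level $j$, so
$$F_{\rm tot}-L(v)\le-H_j/2+JH_j/\lambda\le0 .$$
One of the $b+1$ safe vertices has $L(v)\le L_{(k)}$. Hence $F_{\rm tot}-L_{(k)}\le\tilde O(R)$ on this event. Its complement contributes $O(1)$, since $F_{\rm tot}\le2JT$. ∎

*Proof of Theorem 3.3.* Here $d=1$, so all vertices of $A_1$ and all returned vertices are safe. Each return lowers $\mathrm{td}(A_1)$ by at most one. The number of returned vertices plus $\mathrm{td}(A_1)$ therefore stays at least $\mathrm{td}(G)\ge b+1$. Since $|A_1|\ge\mathrm{td}(A_1)$, Lemma B.2 applies with $R=T^{4/7}$. ∎

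*Proof of Theorem 3.4.* Define $n_1=b+1$, $n_{m+1}=(b+2)2^{n_1n_2\cdots n_m}$ and $K_0=n_{d+1}$. Start with $m=d$ and with $A_1=\dots=A_d$ equal to the given path. For $j\le d$, let $X_j$ consist of the vertices returned at level $j$ that are still in $A_{j-1}$. Let $X_{d+1}=A_d$. Every $X_j$ consists of safe vertices.

Suppose $x$ is returned at level $j\le m$. Removing $x$ splits the path into two sides. Intersect each of $A_j,\dots,A_m$ with the side that contains more of $X_{m+1}$. These sets remain subpaths. If now $|X_j|=n_j$, discard $A_j,\dots,A_m$ and set $m=j-1$.

When a value of $m$ is first used, $|X_{m+1}|\ge n_{m+1}$. While it remains in use, $|X_i|<n_i$ for all $i\le m$. A return at level $j$ increases $|X_j|$ and leaves $X_1,\dots,X_{j-1}$ unchanged. Thus $(|X_1|,\dots,|X_m|)$ increases lexicographically, and at most $n_1\cdots n_m$ returns occur with this value of $m$.

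Each return reduces $|X_{m+1}|+1$ by a factor of at most two. Hence $|X_{m+1}|\ge b+1$ throughout, and in particular $A_m\ne\emptyset$. When $m=0$, no returns occur and $|X_1|=b+1$. Lemma B.2 completes the proof. ∎

## Appendix C. Proofs from Section 4

Fix an algorithm. We construct a distribution over losses one phase at a time. The parameters of each phase depend on the algorithm but not on its realized actions, so the adversary is oblivious. With at most $J$ phases, for a constant $J$, each phase has length $n=\lfloor T/J\rfloor$. All losses in unused rounds are zero.

### C.1 Constructing the Losses

Let $\omega=\log_2T+1$ and $\sigma=1/(25\omega)$. Index the rounds of a phase by $t=1,\dots,n$. Let $\mathrm{pa}(t)$ be $t$ minus the largest power of two dividing $t$. Set $W_0=0$ and $W_t=W_{\mathrm{pa}(t)}+\zeta_t$, where the $\zeta_t$ are independent $\mathcal N(0,\sigma^2)$ variables, drawn afresh in each phase.

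Dekel et al. (2014) show that this walk has depth and width at most $\omega$. That is, each $W_t$ is a sum of at most $\omega$ increments, and for each $t'$ at most $\omega$ indices $t$ satisfy $\mathrm{pa}(t)<t'\le t$.

A phase is specified by sets $A,X\subseteq V$, a penalty $\Delta\in(0,1/8]$ and shifts $\epsilon_1,\epsilon_2\in[0,1/8]$. The *side* of $v$ is $i(v)=1$ if $v\in A$, and $i(v)=2$ otherwise. With further independent variables $\xi_t^1,\xi_t^2\sim\mathcal N(0,\sigma^2)$, put
$$Y_t^i=\tfrac12+W_t+\xi_t^i+\epsilon_i,\qquad \tilde\ell_t(v)=Y_t^{i(v)}+\Delta\mathbf 1_{v\in X}.$$
There are two kinds of phases.

- In a **soft** phase, $X=\partial A$, the set of all endpoints of edges between $A$ and $V\setminus A$. The loss $\ell_t$ is $\tilde\ell_t$ clipped to $[0,1]$.
- In a **hard** phase, $\Delta=1/8$, $A\cap X=\emptyset$, and no edge joins $A$ to $V\setminus(A\cup X)$. The vertices of $X$ have loss one and are called *deleted*. The other losses are $\tilde\ell_t$ clipped to $[0,1]$.

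In both cases, the feedback from an action $v\notin X$ is a function of $Y_t^{i(v)}$ alone.

Define the deterministic offsets $\kappa_t(v)=\epsilon_{i(v)}+\Delta\mathbf 1_{v\in X}$. Counting only the phases constructed so far, let
$$r(v)=\mathbb E\Big[M+\sum_t\kappa_t(a_t)\Big]-\sum_t\kappa_t(v).$$

**Lemma C.1.** *If, at the end, $r(v)\ge D$ for $k$ vertices that were never deleted, then the algorithm has regret at least $D-O(\sqrt T)$ on some loss sequence.*

*Proof.* By Gaussian tail bounds, all $|W_t|$ and $|\xi_t^i|$ are at most $1/8$ with probability $1-O(T^{-4})$. On this event $\ell_t\ge\tilde\ell_t$, with equality at undeleted vertices. By Cauchy–Schwarz, the complementary event changes the expected totals below by $O(1)$.

Let $\bar L=\sum_t(\frac12+W_t)$, summed over all phases. Since $\xi_t^1,\xi_t^2$ are independent of $a_t$, the player's expected cost is at least $\mathbb E[\bar L+M+\sum_t\kappa_t(a_t)]-O(1)$.

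For each $v$, the variable $\sum_t\tilde\ell_t(v)-\bar L-\sum_t\kappa_t(v)$ is centered with variance at most $T$. Taking maxima over the $k$ given vertices,
$$\mathbb E[L_{(k)}]\le\mathbb E[\max_vL(v)]\le\mathbb E[\bar L]+\max_v\sum_t\kappa_t(v)+O(\sqrt T).$$
Subtracting gives the bound on average over the losses, and hence for some realization. ∎

### C.2 The Effect of One Phase

**Lemma C.2.** *Fix the earlier phases and the sets $A,X$ of a new soft or hard phase. Let $g\ge1$, $u_1,u_2>0$ and $\phi\in(0,1/4]$ satisfy*
$$\frac{2\omega g\max\{u_1,u_2\}^2}{(\phi\sigma n)^2}\le\Delta\le\frac18 .\tag{5}$$
*Then the shifts can be chosen so that $r$ changes in one of the following ways.*

- *(a) It increases by at least $g$ outside $X$.*
- *(b) It increases by at least $\phi u_1/2$ outside $A\cup X$, and decreases by at most $u_1$ on $A\setminus X$.*
- *(c) It increases by at least $u_2/2$ on $A\setminus X$, and decreases by at most $2\phi u_2$ outside $A\cup X$.*

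*In every case, it decreases by at most $\Delta n+\max\{u_1,u_2\}$ on $X$.*

*Proof.* Let $\mathcal Q_0$ be the law with no shift. For $i=1,2$, let $\mathcal Q_i$ be the law with $\epsilon_i=u_i/n$ and the other shift zero. Let $M'$ count the switches in the phase and $n_X$ the plays in $X$. If $\mathbb E_{\mathcal Q_0}[M'+\Delta n_X]\ge g$, choosing $\mathcal Q_0$ gives (a). Assume otherwise.

Put $i_t=i(a_t)$. Consider the transcript that records $Z_t=W_t+\epsilon_{i_t}$ and $\xi_t^{i_t}$ at each round, and also $Y_t^{3-i_t}$ when $a_t\in X$. It determines the player's feedback. Include in it the player's random seed and the earlier phases, whose law is the same under all three measures.

Given the past, $Z_t$ is Gaussian with variance $\sigma^2$. Its mean is $\epsilon_{i_t}$ if $\mathrm{pa}(t)=0$, and $Z_{\mathrm{pa}(t)}+\epsilon_{i_t}-\epsilon_{i_{\mathrm{pa}(t)}}$ otherwise. Its conditional law thus depends on the shifts only if $\mathrm{pa}(t)=0$ or a switch occurs in $(\mathrm{pa}(t),t]$. By the width bound, there are at most $\omega(M'+1)$ such rounds.

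The law of $\xi_t^{i_t}$ does not depend on the shifts. When $Y_t^{3-i_t}$ is recorded, it is conditionally Gaussian with variance $\sigma^2$ and mean $\frac12+Z_t+\epsilon_{3-i_t}-\epsilon_{i_t}$. The chain rule for the transcript gives
$$\mathrm{KL}(\mathcal Q_0\|\mathcal Q_i)\le\frac{u_i^2}{2\sigma^2n^2}\,\mathbb E_{\mathcal Q_0}\big[\omega(M'+1)+n_X\big]\le\frac{u_i^2\,\omega g}{\sigma^2n^2\Delta}\le\frac{\phi^2}2 .$$
By Pinsker's inequality, the total variation distance is at most $\phi/2$.

Let $f$ be the expected fraction of the phase spent in $A$ under $\mathcal Q_0$. If $f\ge\phi$, choose $\mathcal Q_1$. The player's expected total offset is then at least $\phi u_1/2$, which gives (b). If $f<\phi$, choose $\mathcal Q_2$. The expected total offset is then at least $(1-2\phi)u_2$, which gives (c). The last assertion holds because all offsets are nonnegative. ∎

For $1\le D\le H$, say that the construction is *in state $(U,D,H)$* if:

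- every vertex outside $U$ is undeleted and has $r(v)\ge D$;
- every undeleted vertex has $r(v)\ge-H$.

Initially, it is in state $(V,D,D)$ for any $D\ge1$.

**Lemma C.3.** *Suppose the state is $(U,D,H)$. Consider a new phase in which $X$ contains all previously deleted vertices and*
$$\frac{2^{22}\,\omega H^7}{D^4\sigma^2n^2}\le\Delta\le\frac18.\tag{6}$$
*The shifts can be chosen so that the new state is $(U',D/2,H')$, where $U'$ is either $A\cup X$ or $(U\setminus A)\cup X$. Here $H'=H+64H^2/D$ for a hard phase, and $H'=H+64H^2/D+\Delta n$ for a soft phase.*

*Proof.* Apply Lemma C.2 with $g=2H$, $\phi=D/(16H)$, $u_1=64H^2/D$ and $u_2=4H$. Condition (5) becomes (6).

In cases (a) and (b), $r$ increases by at least $2H$ outside $A\cup X$, which gives the first choice of $U'$. In case (c), it increases by at least $2H$ on $A\setminus X$ and decreases by at most $D/2$ outside $A\cup X$, which gives the second choice. The value of $H'$ follows from the bounds on the decreases. ∎

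### C.3 Proof of Theorem 4.1

Take $J=K$ and start from $D=H=cT^{2/3}/\omega$, for a small constant $c$. We maintain a growing set $X$ containing all deleted vertices, and a union $C$ of components of $G-X$, such that
$$U\subseteq X\cup C,\qquad |X|+\mathrm{td}(C)\le\mathrm{td}(G).$$
Initially $X=\emptyset$ and $C=V$. While $C\ne\emptyset$, proceed as follows.

- If $C$ is connected, move from $C$ to $X$ a vertex whose removal lowers $\mathrm{td}(C)$. No phase is played.
- Otherwise, let $A$ be a component of $C$ and play a hard phase using Lemma C.3. Replace $C$ by $A$ or $C\setminus A$, according to the outcome.

Both steps preserve the invariants and shrink $C$, so at most $K$ phases are played. Throughout, $D$ and $H$ stay within factors depending only on $K$ of their initial value. The left side of (6) is therefore $O(c^3)$, and (6) holds for small $c$.

At the end, $|U|\le|X|\le\mathrm{td}(G)\le b$. At least $k$ undeleted vertices have $r(v)\ge2^{-K}cT^{2/3}/\omega$, and Lemma C.1 applies. ∎

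### C.4 Proof of Theorem 4.2

Take $J=2$ and $D=cT^{4/7}\omega^{-9/7}$, for a small constant $c$.

**First phase.** Play a soft phase with $A=\{1,2\}$ and $X=\{2,3\}$. Apply Lemma C.2 with
$$g=D,\qquad \phi=\tfrac14,\qquad u_1=u_2=8D,\qquad \Delta=2^{11}\omega D^3/(\sigma n)^2 .$$
Since $\Delta\to0$, condition (5) holds. Put $H=\Delta n+8D$, so that $H=O(c^3T^{5/7}\omega^{-6/7})$ for large $T$. In all three cases, after reflecting the path if necessary,
$$r(1)\ge D,\qquad r(2)\ge-H,\qquad r(4)\ge-8D .$$

**Second phase.** Play a hard phase with $A=\{4\}$ and $X=\{3\}$. Apply Lemma C.2 with
$$g=9D,\qquad \phi=\tfrac1{72},\qquad u_1=144(H+D),\qquad u_2=18D .$$
The left side of (5) is $O(\omega^3DH^2/T^2)=O(c^7)$, so (5) holds for small $c$. The outcomes are:

- in case (a), $r(1)\ge D$ and $r(4)\ge D$;
- in case (b), $r(1)\ge D$ and $r(2)\ge D$;
- in case (c), $r(1)\ge D/2$ and $r(4)\ge D$.

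Only vertex $3$ is deleted, so Lemma C.1 gives regret at least $D/2-O(\sqrt T)$. The matching upper bound is Theorem 3.3, since $b=2<3=\mathrm{td}(P_4)$. ∎

### C.5 Proof of Theorem 4.3

**The $\Omega(\sqrt T)$ bound.** We use a separate construction with $k$ intervals of length $n=\lfloor T/k\rfloor$. In interval $i$, action $i$ receives independent fair Bernoulli losses, provided that every action $i'<i$ had total loss at most $(n-\sqrt n)/2$ in its own interval. All other losses equal $1/2$.

Every algorithm has expected loss $T/2$. At most one action finishes above $T/2$, so $L_{(k)}\le T/2$ always, as $k<K$. By the central limit theorem, all $k$ intervals meet their targets with probability bounded away from zero. In that event $L_{(k)}\le(T-\sqrt n)/2$, which proves the bound.

**The $\Omega(T^{1/2+c})$ bound.** Root the tree decomposition, and let $J$ be its number of nodes. Let $A_z$ be the set of vertices that appear only in bags of the subtree rooted at $z$.

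If $z'$ is a child of $z$, every edge leaving $A_{z'}$ has its outer endpoint in $V_z\cap V_{z'}$. Also, a vertex of $A_z\setminus V_z$ lies in $A_{z'}$ for some child $z'$. Thus
$$\partial A_{z'}\subseteq N(V_z)\cap N(V_{z'}),\qquad A_z\setminus\bigcup_{z'\text{ child of }z}A_{z'}\subseteq V_z .\tag{7}$$

We maintain a node $z$ with $U\subseteq A_z\cup N(V_z)$, starting at the root. For each child $z'$ in turn, play a soft phase with $A=A_{z'}$ using Lemma C.3.

- If $U'=A_{z'}\cup\partial A_{z'}$, move to $z'$. The invariant is preserved by (7).
- Otherwise, the phase removes $A_{z'}$ from $U$ and adds only vertices of $N(V_z)$. Continue with the next child.

After at most $J$ phases, the current node has no untried children. By (7), we then have $U\subseteq N(V_z)$, so $|U|\le b$.

It remains to check (6). Let $c=8^{-J}/4$, start from $D=H=T^{1/2+c}$, and in each phase set $\Delta$ equal to the left side of (6). Throughout, $D\ge2^{-J}T^{1/2+c}\ge\sqrt T$.

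Suppose that after $i<J$ phases we have $H\le T^{1/2+x}$, where $x=8^ic$. Then $\Delta n=O(\omega^3T^{1/2+7x})$ and $H^2/D\le T^{1/2+2x}$. For large $T$, this gives $H'\le T^{1/2+8x}\le T^{3/4}$, and in particular $\Delta\le1/8$. By induction, every phase is valid.

At the end, at least $k$ vertices have $r(v)\ge2^{-J}T^{1/2+c}$, and none has been deleted. Lemma C.1 completes the proof. ∎
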